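# Riemannian SGD for Gaussian Mixture Models: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini and Sra fit Gaussian mixtures by stochastic gradient steps on a manifold of positive definite matrices. Their main guarantee is an $O(1/\sqrt T)$ rate of convergence to stationarity from any starting point. We give a short, self-contained proof of this guarantee, based on two observations. Each matrix update is a convex combination, so the matrices never leave a fixed polytope. The derivatives of the objective extend smoothly to the closed simplex of mixture weights, so the weights need no control at all. The proof uses neither eigenvalue estimates nor an external smoothness theorem, and it shows that the rate holds without a prior on the weights. We also give brief proofs of the accompanying theorems on compactness of the iterates and faithfulness of the reformulation.

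## 1 Introduction

A Gaussian Mixture Model (GMM) on $\mathbb R^d$ has density $\sum_{j=1}^K\alpha_j\,p_{\mathcal N}(x;\mu_j,\Sigma_j)$, where $\alpha$ is a probability vector and $p_{\mathcal N}(\cdot\,;\mu,\Sigma)$ is the Gaussian density with mean $\mu$ and covariance $\Sigma\succ0$. The log-likelihood of data $x_1,\dots,x_n$ is

$$
\mathcal L=\sum_{i=1}^n\log\sum_{j=1}^K\alpha_j\,p_{\mathcal N}(x_i;\mu_j,\Sigma_j). \tag{1.1}
$$

Hosseini and Sra [8, 9] proposed Riemannian optimization as a replacement for the EM algorithm on this problem. They merge each pair $(\mu_j,\Sigma_j)$ into one positive definite matrix, represent the weights by logits, and add a penalty. For the resulting objective $f$, their main guarantee [9, Corollary 13] says that Riemannian stochastic gradient (SGD) with stepsize $c/\sqrt T$ achieves

$$
\min_{1\le t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac1{\sqrt T}\Big(\frac{f^*-f(\theta_1)}{c}+\frac{Lc}{2}G^2\Big). \tag{1.2}
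$$

Here $\theta_1$ is the starting point, $f^*$ the optimal value, $L$ a smoothness constant, and $G$ a bound on the stochastic gradients. Theorem numbers and comments on proofs in [9] refer throughout to the arXiv version.

**Difficulties and motivation.** Once $L$ and $G$ are available, (1.2) follows from a standard telescoping sum. The difficulty is that no such constants work on the whole manifold.

The proof in [9] therefore confines every parameter to a compact set. This takes four estimates, each with a case distinction: for the smallest eigenvalues, for the largest eigenvalues, and for the logits from below and from above. The constant $L$ is then obtained from a theorem of Boumal, Absil and Cartis [4] on compact submanifolds.

We use a region that is convex but not compact. Its invariance follows from one identity, and its convexity lets Taylor's formula supply $L$.

**Contributions.**

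- We prove (1.2) for the same algorithm and objective, from an arbitrary starting point (Theorem 5). Identity (5.3) replaces both eigenvalue estimates. The two logit estimates and the appeal to [4] disappear.
- The proof allows the Dirichlet penalty on the weights to vanish. The argument of [9] needs it to be positive.
- Two companion results are not needed for the rate, but also have short proofs. Compactness of the iterates [9, Theorem 11] follows from an entropy inequality (Theorem 6), which also repairs a step of the original argument. Faithfulness of the reformulation [9, Theorems 1 and 4] follows from a factorization of the density (Proposition 1).

### 1.1 Related work

The closest work is [9], and we know of no other proof of (1.2) for this algorithm. Sembach, Burgard and Schulz [13] analyze a deterministic trust-region method for the same objective, again by showing that the iterates stay in a compact set. Bonnabel [2] proved asymptotic convergence of Riemannian SGD. The telescoping argument of Section 4 is due to Ghadimi and Lan [6] and was carried over to manifolds in [9]. We repeat it for completeness.

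Both of our observations have precedents. Convex-combination updates are the basis of online EM [5], for which Karimi et al. [10] give non-asymptotic rates. Said [12, Section 5.4] keeps the stochastic gradient iterates for the centres of a mixture in a convex set containing the data and the initial points. Uniform bounds on softmax derivatives are familiar from logistic regression [1] and policy gradient methods [11]. Our contribution is to notice that these devices together settle the analysis of the algorithm in [9]. The proof of Theorem 6 follows the pattern of Bottou's confinement argument [3], which was adapted to manifolds in [7].

## 2 Background on manifold optimization

Let $\mathbb P^m$ denote the cone of $m\times m$ positive definite matrices. The parameters are

$$
\theta=(S,\omega)=(S_1,\dots,S_K,\omega)\in\mathcal M:=(\mathbb P^{d+1})^K\times\mathbb R^{K-1}.
$$

The manifold $\mathcal M$ is an open subset of a Euclidean space. A tangent vector $\xi=(\xi_1,\dots,\xi_K,\xi_\omega)$ consists of $K$ symmetric matrices and a vector, and its Riemannian norm is given by

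$$
\|\xi\|_\theta^2=\sum_{j=1}^K\operatorname{tr}(S_j^{-1}\xi_jS_j^{-1}\xi_j)+\|\xi_\omega\|_2^2. \tag{2.1}
$$

We omit the subscript $\theta$ when the base point is clear.

The Riemannian gradient is defined by $\langle\nabla f(\theta),\xi\rangle_\theta=Df(\theta)\xi$. Writing $\partial$ for Euclidean gradients, its blocks are $\nabla_{S_j}f=S_j(\partial_{S_j}f)S_j$ and $\nabla_\omega f=\partial_\omega f$. For mixtures we use, as in [9, Section 5], the Euclidean retraction $\operatorname{Ret}_\theta(\xi)=\theta+\xi$, defined whenever the sum lies in $\mathcal M$.

## 3 Problem reformulation

Append a constant coordinate to the data, $y_i=(x_i^\top,1)^\top$, and for $S\in\mathbb P^{d+1}$ put

$$
q(y;S)=(2\pi)^{-d/2}\det(S)^{-1/2}\exp\big(\tfrac12-\tfrac12y^\top S^{-1}y\big).
$$

The constant factor is normalized as in [13] and has no effect on gradients. The reformulated log-likelihood is $\widehat{\mathcal L}=\sum_i\log\sum_j\alpha_jq(y_i;S_j)$. To compare it with (1.1), use the Schur complement factorization

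$$
S=R\begin{pmatrix}\Sigma&0\\0&s\end{pmatrix}R^\top,\qquad R=\begin{pmatrix}I&\mu\\0&1\end{pmatrix}.
$$

This gives global coordinates $(\mu,\Sigma,s)\in\mathbb R^d\times\mathbb P^d\times(0,\infty)$ on $\mathbb P^{d+1}$, the same ones as in [9]. The next result justifies the reformulation. The convergence proof does not use it.

**Proposition 1.** *Let the weights be positive, and either fixed or free. A point is a local (global) maximum of $\widehat{\mathcal L}$ if and only if every $s_j=1$ and its remaining coordinates form a local (global) maximum of $\mathcal L$.*

*Proof.* Since $\det S=s\det\Sigma$ and $R^{-1}y_i=((x_i-\mu)^\top,1)^\top$,

$$
q(y_i;S)=h(s)\,p_{\mathcal N}(x_i;\mu,\Sigma),\qquad h(s)=s^{-1/2}e^{(1-1/s)/2}.
$$

We have $h(1)=1$ and $(\log h)'(s)=(1-s)/(2s^2)$. Thus moving any $s_j\ne1$ towards $1$ strictly increases $\widehat{\mathcal L}$, so every $s_j=1$ at a local maximum. Moreover $\widehat{\mathcal L}\le\mathcal L$, with equality when every $s_j=1$. Both implications follow. ∎

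### 3.1 The penalized likelihood

Set $\omega_K=0$ and $\alpha_j=e^{\omega_j}/\sum_{k=1}^Ke^{\omega_k}$, so that

$$
\partial\alpha_j/\partial\omega_k=\alpha_j(\delta_{jk}-\alpha_k)\qquad(k<K). \tag{3.1}
$$

The objective is $f=\frac1n\sum_{i=1}^nf_i$, where

$$
f_i(\theta)=\log\sum_{j=1}^K\alpha_jq(y_i;S_j)-\frac12\sum_{j=1}^K\Big(a\log\det S_j+\operatorname{tr}(BS_j^{-1})\Big)+z\sum_{j=1}^K\log\alpha_j. \tag{3.2}
$$

In the notation of [9], $a=\rho/n$, $B=\beta\Psi/n$ and $z=\zeta/n$. We assume

$$
a>0,\qquad B\succ0,\qquad z\ge0.
$$

The analysis in [9] uses these conditions too, and in addition takes $z>0$ and $a<1$.

## 4 Riemannian stochastic optimization

In this section $f=\frac1n\sum_if_i$ may be any average of smooth functions on a Riemannian manifold with a retraction. Starting from a fixed $\theta_1$, SGD for maximizing $f$ performs the steps

$$
\theta_{t+1}=\operatorname{Ret}_{\theta_t}(\eta_tg_t),\qquad g_t=\nabla f_{i_t}(\theta_t), \tag{4.1}
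$$

where the indices $i_t$ are independent and uniform on $\{1,\dots,n\}$.

**Lemma 2** ([6, 9]). *Let $\eta_t=\eta>0$. Suppose that the iterates stay in a set $\mathcal X$ on which $f\le f^*$, and that*

$$
f(\operatorname{Ret}_\theta(\xi))\ge f(\theta)+\langle\nabla f(\theta),\xi\rangle-\tfrac L2\|\xi\|^2\quad\text{whenever }\theta,\ \operatorname{Ret}_\theta(\xi)\in\mathcal X. \tag{4.2}
$$

*Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{f^*-f(\theta_1)}{\eta T}+\frac{L\eta}{2T}\sum_{t=1}^T\mathbb E\|g_t\|^2. \tag{4.3}
$$

*Proof.* Put $\theta=\theta_t$ and $\xi=\eta g_t$ in (4.2). Since $\mathbb E[g_t\mid\theta_t]=\nabla f(\theta_t)$,

$$
\eta\,\mathbb E\|\nabla f(\theta_t)\|^2\le\mathbb Ef(\theta_{t+1})-\mathbb Ef(\theta_t)+\tfrac{L\eta^2}2\,\mathbb E\|g_t\|^2.
$$

Sum over $t$, use $f(\theta_{T+1})\le f^*$, and divide by $\eta T$. ∎

Inequality (4.3) contains both general rates of [9]. If $\|g_t\|\le G$ and $\eta=c/\sqrt T$, it gives their Theorem 9.

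If instead $g_t$ has conditional variance at most $\sigma^2$, then $\mathbb E\|g_t\|^2\le\mathbb E\|\nabla f(\theta_t)\|^2+\sigma^2$. For $\eta\le1/L$, the left side of (4.3) is then at most $2(f^*-f(\theta_1))/(\eta T)+L\eta\sigma^2$. The choice $\eta=\min\{1/L,\,c/(\sigma\sqrt T)\}$ gives the rate $O(1/T)+O(1/\sqrt T)$ of their Theorem 8.

## 5 SGD for GMM

We return to the objective (3.2) and the Euclidean retraction. Define the responsibilities

$$
w_{ij}=\frac{\alpha_jq(y_i;S_j)}{\sum_k\alpha_kq(y_i;S_k)}\in[0,1]. \tag{5.1}
$$

From (3.1), $\partial_S\log\det S=S^{-1}$, and $\partial_S\operatorname{tr}(AS^{-1})=-S^{-1}AS^{-1}$ for symmetric $A$, we obtain

$$
\nabla_{S_j}f_i=\tfrac12\big(w_{ij}y_iy_i^\top+B-(w_{ij}+a)S_j\big),\qquad
\nabla_{\omega_j}f_i=w_{ij}+z-(1+Kz)\alpha_j. \tag{5.2}
$$

The matrix gradient is affine in $w_{ij}$. At $w_{ij}=0$ and $w_{ij}=1$ it points from $S_j$ towards, respectively,

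$$
A_0=\frac Ba\qquad\text{and}\qquad A_i=\frac{y_iy_i^\top+B}{1+a}.
$$

Let $\mathcal C$ be the convex hull of $A_0,A_1,\dots,A_n$ and the $K$ matrices of the starting point $\theta_1$. These finitely many matrices are positive definite, so $\mathcal C$ is a compact convex subset of $\mathbb P^{d+1}$. We apply Lemma 2 on the convex set

$$
\mathcal X=\mathcal C^K\times\mathbb R^{K-1}.
$$

**Lemma 3.** *If $\theta\in\mathcal X$ and $0\le\eta\le2/(1+a)$, then $\theta+\eta\nabla f_i(\theta)\in\mathcal X$ for every $i$.*

*Proof.* Write $w=w_{ij}$. By (5.2),

$$
S_j+\eta\nabla_{S_j}f_i=\Big(1-\frac{\eta(w+a)}2\Big)S_j+\frac{\eta w(1+a)}2A_i+\frac{\eta(1-w)a}2A_0. \tag{5.3}
$$

The three coefficients are nonnegative and sum to one. ∎

The set $\mathcal X$ is unbounded in $\omega$. This is harmless, because the derivatives of $f_i$ depend on $\omega$ only through $\alpha$, which lies in the closed probability simplex $\Delta_K$.

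**Lemma 4.** *On $\mathcal X$ the function $f$ is bounded above, and there are finite constants $G$ and $L$ such that $\|\nabla f_i\|\le G$ for all $i$ and (4.2) holds.*

*Proof.* Regard $(S,\alpha)$ as independent variables, with $\alpha\in\mathbb R^K$. Since $q>0$, the sum $\sum_k\alpha_kq(y_i;S_k)$ is positive on a neighbourhood of the compact set $\mathcal C^K\times\Delta_K$. By (5.1) and (5.2), every first partial derivative of $f_i$ with respect to $(S,\omega)$ is therefore given by a smooth function of $(S,\alpha)$ on this neighbourhood. The same holds for the second partial derivatives by the chain rule, because (3.1) is a polynomial in $\alpha$. By compactness, all these derivatives are bounded on $\mathcal X$.

The norm (2.1) depends only on $S\in\mathcal C^K$, so on $\mathcal X$ it is uniformly equivalent to the Euclidean norm. Hence there are finite $G$ and $L$ such that

$$
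|Df_i(\theta)\xi|\le G\|\xi\|_\theta,\qquad|D^2f(\theta')[\xi,\xi]|\le L\|\xi\|_\theta^2
$$

for all $i$, all $\xi$, and all $\theta,\theta'\in\mathcal X$. The first inequality says that $\|\nabla f_i(\theta)\|\le G$. The second gives (4.2) by Taylor's formula on the segment from $\theta$ to $\theta+\xi$, which lies in $\mathcal X$ by convexity.

Finally, the last term of (3.2) is nonpositive and the other terms are continuous on $\mathcal C^K\times\Delta_K$. So $f$ is bounded above on $\mathcal X$. ∎

**Theorem 5 (main theorem).** *Fix any $\theta_1\in\mathcal M$. Let $L$, $G$ and $f^*=\sup_{\mathcal X}f$ be the finite constants given by Lemma 4, which do not depend on $T$ or on the stepsize. Let $T\ge1$ and $c>0$ satisfy $c/\sqrt T\le2/(1+a)$. Then SGD for (3.2) with $\eta_t=c/\sqrt T$ is well defined, and*

$$
\min_{1\le t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac1{\sqrt T}\Big(\frac{f^*-f(\theta_1)}c+\frac{Lc}2G^2\Big).
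$$

*Proof.* By Lemma 3 the iterates stay in $\mathcal X\subset\mathcal M$. By Lemma 4 we may apply Lemma 2, with $\|g_t\|\le G$ and $\eta=c/\sqrt T$. ∎

This proves (1.2) in full. Our $f^*$ is at most the optimal value, and for $a\le1$ the stepsize condition includes the range $\eta_t\le1$ used in [9].

The stepsize threshold cannot be raised for arbitrary starting points. If $K=1$ and $\eta>2/(1+a)$, the first coefficient in (5.3) is negative, so one step from a large multiple of the identity leaves $\mathbb P^{d+1}$.

The theorem also holds for uniformly sampled mini-batches. A mini-batch step is an average of single-sample steps, so it preserves the convex set $\mathcal X$, and its direction is an unbiased gradient estimate of norm at most $G$.

### 5.1 Compactness of the iterates

The rate did not require the logits to be bounded. When the Dirichlet penalty is present they are bounded, as [9, Theorem 11] asserts.

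**Theorem 6.** *Let $z>0$ and fix $\theta_1\in\mathcal M$. A single compact subset of $\mathcal M$ contains the iterates for all choices of indices $i_t$ and stepsizes $\eta_t\in[0,2/(1+a)]$.*

*Proof.* By Lemma 3 it suffices to bound $\omega$, and we may assume $K\ge2$. Put $b=1+Kz$ and $u_j=w_{ij}+z-b\alpha_j$ for $1\le j\le K$. Since $u/b$ is a difference of two probability vectors, $\sum_ju_j=0$ and $\|u\|_2\le2b$. A step replaces $\omega$ by $\omega+\eta v$, where $v=(u_1,\dots,u_{K-1})$. As $\omega_j=\log\alpha_j-\log\alpha_K$,

$$
\omega^\top v=\sum_{j=1}^Ku_j\log\alpha_j=\sum_{j=1}^K(w_{ij}+z)\log\alpha_j+b\sum_{j=1}^K\alpha_j\log\frac1{\alpha_j}\le-z\|\omega\|_\infty+b\log K.
$$

Here the entropy is at most $\log K$. The sum preceding it has nonpositive terms, so for each $k<K$ it is at most $z(\log\alpha_k+\log\alpha_K)\le-z|\omega_k|$.

Set $r=(b\log K+4b^2)/z$. Since $\eta\le2$,

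$$
\|\omega+\eta v\|_2^2-\|\omega\|_2^2\le2\eta\big(\omega^\top v+\|v\|_2^2\big)\le2\eta z\,(r-\|\omega\|_\infty).
$$

If $\|\omega\|_\infty\ge r$, the step does not increase $\|\omega\|_2$. Otherwise $\|\omega+\eta v\|_2\le\sqrt K\,r+4b$. By induction, $\|\omega\|_2$ never exceeds the larger of its initial value and $\sqrt K\,r+4b$. ∎

*Remark.* The proof in [9] ends with the bound $\omega_j\le-(K-2)\log\frac z{1+Kz}$, which does not hold as written. For $K=2$ it reads $\omega_1\le0$. However, a step from $\omega_1=0$ leads to $\eta(w_{i1}-\frac12)$, which is positive whenever $\eta>0$ and $q(y_i;S_1)>q(y_i;S_2)$. Theorem 6 shows that the compactness statement itself is correct.

## 6 Conclusions and future work

The rate of Hosseini and Sra follows from identity (5.3), compactness of the simplex, and the usual telescoping sum. The penalty on the matrices keeps the vertices of the invariant polytope positive definite. The penalty on the weights keeps the logits bounded, but is not needed for the rate.

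As in [9], the constants $L$ and $G$ are not explicit, and it would be useful to determine their sharp dependence on $n$ and $d$. Identity (5.3) is specific to the Euclidean retraction. We leave open whether an equally short argument covers the exponential map.

## References

1. D. Böhning. Multinomial logistic regression algorithm. *Annals of the Institute of Statistical Mathematics*, 44:197–200, 1992.
2. S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 58(9):2217–2229, 2013.
3. L. Bottou. On-line learning and stochastic approximations. In *On-line Learning in Neural Networks*. Cambridge University Press, 1998.
4. N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. arXiv:1605.08101, 2016.
5. O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *Journal of the Royal Statistical Society, Series B*, 71(3):593–613, 2009.
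6. S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.
7. C. Xu, P. Yang and H. Wu. Weighted low-rank approximation via stochastic gradient descent on manifolds. arXiv:2502.14174, 2025.
8. R. Hosseini and S. Sra. Matrix manifold optimization for Gaussian mixtures. In *Advances in Neural Information Processing Systems 28*, pages 910–918, 2015.
9. R. Hosseini and S. Sra. An alternative to EM for Gaussian mixture models: batch and stochastic Riemannian optimization. arXiv:1706.03267, 2017. Journal version: *Mathematical Programming*, 181:187–223, 2020.
10. B. Karimi, B. Miasojedow, E. Moulines and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. In *Conference on Learning Theory*, 2019. arXiv:1902.00629.
11. J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392, 2020.
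12. S. Said. Statistical models and probabilistic methods on Riemannian manifolds. arXiv:2101.10855, 2021.
13. L. Sembach, J. P. Burgard and V. H. Schulz. A Riemannian Newton trust-region method for fitting Gaussian mixture models. arXiv:2104.14957, 2021.
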